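# THE RENT IS A DIVERGENCE: THE SIMPLEX CEILING FROM ONE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-hot is the best label geometry on average over assignments. Anonymous (2026) proves this at fixed temperature and scale, using the Hessian of the log-sum-exp, Jensen's inequality and a supporting-hyperplane argument for the equality case. We give a shorter proof of the whole theorem that uses none of the three. When a random geometry is compared with its mean, the expected log-likelihood ratio is the same for every label. The true label can therefore be replaced by one drawn from the mean geometry's own forecast, which turns the comparison into a Kullback–Leibler divergence. This is Heskes's identity for pooled forecasts. Concavity, strict concavity, the ceiling and its equality case all follow from it, and the only analytic input is $\ln x\le x-1$. The argument also shows that the equality case needs just one non-constant score vector, in place of a score matrix of full rank.

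## 1 INTRODUCTION

**The simplex is a ceiling.** Place $n$ classes at $n$ points, regress each text onto the point of its class, and forecast by a softmax over squared distances. Now average the held-out log score over the $n!$ ways of assigning classes to points. Theorem 1 of Anonymous (2026), hereafter *the source*, says that the score is concave in the Gram matrix of the points. It also says that, at a given scale, the average is largest at the regular simplex and nowhere else.

**The reason is that the average comparison ignores the true label.** Compare the simplex with a randomly assigned geometry on one text. Their squared distances agree on average, so the expected difference of their log scores is the same whichever label is true. We may then suppose that the label was drawn from the simplex's own forecast. In that case the simplex reports the true distribution, and every other forecast has a lower expected log score.

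**Contributions.** The identity behind this argument is known in ensemble learning (Heskes, 1997; 1998; Wood et al., 2023). The theorem, and the fact that relabellings average to the simplex, belong to the source. Appendix B details both debts. This paper adds two things. (1) **A simpler proof (Section 3).** One lemma, proved here in full and applied to three random matrices, gives the theorem at full strength. (2) **Two by-products (Section 4).** We sharpen the rank hypothesis, and we prove the source's count of two invariants without representation theory. The main proof uses neither.

**Scope.** The temperature and the held-out scores are fixed, as in the source's theorem. We make no claim about a refitted temperature or a trained encoder.

## 2 THE SETTING: FORECASTS, GEOMETRIES, GAINS

**A symmetric matrix gives each text a forecast.** Fix $n\ge2$, $d\ge1$ and a temperature $\tau>0$. Each of finitely many held-out texts $t$ has a label $y_t$, a weight $w_t>0$ and a score vector $g_t\in\mathbb R^n$, which is row $t$ of a matrix $G$. The source takes $w_t=1/(nT_i)$ for each of the $T_i$ texts of class $i$. Put $v_{t\ell}=g_t-e_\ell$. For $K\in\mathrm{Sym}(n)$, the forecast and the information gain are

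$$
p^K_t(\ell)=\frac{\exp(-v_{t\ell}^\top Kv_{t\ell}/\tau)}{N_t(K)},
\qquad
\mathrm{IG}(K)=\log_2 n+\sum_t w_t\log_2 p^K_t(y_t), \tag{1}
$$

where $N_t(K)$ makes the forecast sum to one.

**Geometries are centred and share one scale.** The *relaxed set* and its space of *directions* are

$$
\mathcal K=\{K\succeq0:\ K\mathbf 1=0,\ \operatorname{tr}K=nd\},
\qquad
W=\{\Theta\in\mathrm{Sym}(n):\ \Theta\mathbf 1=0,\ \operatorname{tr}\Theta=0\}.
$$

The set $\mathcal K$ is bounded, and differences of its members lie in $W$. Its members of rank at most $d$ are called *admissible*. The regular simplex is $K_s=\frac{nd}{n-1}(I-\frac1n\mathbf 1\mathbf 1^\top)\in\mathcal K$.

**Two averages define the two gains.** A permutation $\pi$ relabels $K$ as $K_\pi=P_\pi KP_\pi^\top$. A random matrix is *exchangeable* if every relabelling preserves its law. One example is $K_\pi$ with $\pi$ uniform. Another, by hypothesis, is the reference geometry $\tilde K$, a random admissible matrix. With $M_1(K)=\mathbb E_\pi\mathrm{IG}(K_\pi)$ and $M_0=\mathbb E\,\mathrm{IG}(\tilde K)$,

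$$
\text{arrangement gain}(K)=M_1(K)-M_0,
\qquad
\text{assignment gain}(K)=\mathrm{IG}(K)-M_1(K).
$$

## 3 THEORY: ONE IDENTITY, AND THE CEILING IT GIVES

**An exchangeable geometry has the simplex as its mean.** Let $X$ be exchangeable with values in $\mathcal K$. The diagonal entries of $\mathbb EX-K_s$ are all equal, and so are its off-diagonal entries. Each group sums to zero, because the matrix lies in $W$. Hence

$$
\mathbb EX=K_s. \tag{2}
$$

**Randomising a geometry costs a divergence.** For positive probability vectors $p$ and $q$, applying $\ln x\le x-1$ at $x=q(\ell)/p(\ell)$ gives Gibbs' inequality,

$$
\mathrm{KL}(p\,\|\,q):=\sum_\ell p(\ell)\ln\frac{p(\ell)}{q(\ell)}\ \ge\ \sum_\ell\big(p(\ell)-q(\ell)\big)=0,
$$

with equality only if $p=q$.

**Lemma 1** (the gap)**.** *Let $X$ be a bounded random symmetric matrix with mean $A$. Then*

$$
\mathrm{IG}(A)-\mathbb E\,\mathrm{IG}(X)=\frac1{\ln2}\sum_t w_t\,\mathbb E\,\mathrm{KL}\big(p_t^A\,\|\,p_t^X\big)\ \ge\ 0. \tag{3}
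$$

*If $\operatorname{rank}G=n$ and $X-A$ takes values in $W$, the gap is zero only if $X=A$ almost surely.*

*Proof.* Put $\Theta=X-A$. By (1),

$$
\ln\frac{p_t^A(\ell)}{p_t^X(\ell)}=\frac{v_{t\ell}^\top\Theta v_{t\ell}}{\tau}+\ln\frac{N_t(X)}{N_t(A)}. \tag{4}
$$

Since $\mathbb E\Theta=0$, the expectation of (4) does not depend on $\ell$. Its value at $\ell=y_t$ therefore equals its average under $p_t^A$, which is $\mathbb E\,\mathrm{KL}(p_t^A\|p_t^X)$. Summing with weights $w_t/\ln 2$ gives (3).

Suppose the gap is zero. Then almost surely (4) vanishes for all $t$ and $\ell$, so $v_{t\ell}^\top\Theta v_{t\ell}=g_t^\top\Theta g_t-2(\Theta g_t)_\ell+\Theta_{\ell\ell}$ does not depend on $\ell$. The entries of $\operatorname{diag}\Theta-2\Theta g_t$ are thus equal, and they sum to zero because $\Theta\in W$. Hence

$$
\Theta g_t=\tfrac12\operatorname{diag}\Theta\qquad\text{for every }t. \tag{5}
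$$

So $\Theta$ sends a spanning set to a single vector, and has rank at most one. Being symmetric, it equals $\pm uu^\top$ for some vector $u$, and $\operatorname{tr}\Theta=0$ forces $u=0$. □

**Three choices of the random matrix prove the theorem.** The hypotheses are those of Section 2: $\tau$ and $G$ are fixed, and the reference geometry is exchangeable and admissible.

**Theorem 2** (Theorem 1 of the source)**.**

*(a) $\mathrm{IG}$ is concave on $\mathrm{Sym}(n)$. If $\operatorname{rank}G=n$, it is strictly concave on every line with direction in $W\setminus\{0\}$.*

*(b) Every $K\in\mathcal K$ satisfies*

$$
\text{arrangement gain}(K)\ \le\ \mathrm{IG}(K_s)-M_0. \tag{6}
$$

*If $\operatorname{rank}G=n$, equality holds only at $K=K_s$.*

*(c) The right-hand side of (6) is non-negative.*

*(d) At every $\tau$, the simplex attains (6) and has assignment gain zero. It is admissible if and only if $d\ge n-1$.*

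*Proof.* *(a) Two points.* Let $X$ take two distinct values $K$ and $K'$ with probabilities $\lambda$ and $1-\lambda$, where $0<\lambda<1$. Then (3) is the inequality that defines concavity. If $\operatorname{rank}G=n$ and $K-K'\in W$, Lemma 1 makes it strict, since $X-A$ is a non-zero multiple of $K-K'$.

*(b) The relabellings.* Let $X=K_\pi$ with $\pi$ uniform. By (2), $A=K_s$, so (3) gives $M_1(K)\le\mathrm{IG}(K_s)$, which is (6). If $\operatorname{rank}G=n$, equality forces $K_\pi=K_s$ for every $\pi$, including the identity.

*(c) The reference.* Let $X=\tilde K$. Again $A=K_s$, so (3) gives $M_0\le\mathrm{IG}(K_s)$.

*(d) The simplex.* Every relabelling fixes $K_s$, so $M_1(K_s)=\mathrm{IG}(K_s)$. Its rank is $n-1$. □

## 4 CONSEQUENCES: WHAT THE PROOF DROPS, AND WHAT IT ADDS

**The proof needs no study of curvature.** Table 1 sets the two proofs side by side.

| Claim | Source, Appendix B | Here |
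|---|---|---|
| Concavity | Hessian of the log-sum-exp | Lemma 1, two-point $X$ |
| Strict concavity | Flat directions of the log-sum-exp, then a kernel computed from the ridge intercept | Same application |
| Ceiling and its sign | Concavity, then Jensen's inequality twice | Lemma 1, exchangeable $X$ |
| Equality case | Supporting hyperplane, affine segment, Hessian at $K_s$, strictness lemma, fixed-point lemma via Schur | Same application |

Table 1: **What each claim rests on.** Both proofs also use the mean (2).

The source's proof can be trimmed by routine means: Schur's lemma is avoidable, and a strict Jensen inequality can replace the hyperplane. The trimmed proof still needs the convexity of the log-sum-exp, its flat directions, and Jensen's inequality with its equality case. Here all three are replaced by taking the mean of (4) and applying $\ln x\le x-1$. The trimmed proof also uses that the rows of $G$ sum to one, which the rank-one step makes unnecessary.

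**The rent is the mean divergence from the one-hot forecast.** The source calls the slack in (6) the *arrangement rent*. Step (b) evaluates it:

$$
\mathrm{IG}(K_s)-M_1(K)=\frac1{\ln2}\sum_t w_t\,\mathbb E_\pi\,\mathrm{KL}\big(p_t^{K_s}\,\|\,p_t^{K_\pi}\big). \tag{7}
$$

This is still an average over relabellings, but it is exact at any distance from the simplex. The held-out labels enter only through the weights, so with equal weights the rent can be computed from unlabelled texts.

**Full rank is more than the theorem needs.** The rank of $G$ was used only after (5). Appendix A.1 restarts from that equation and proves the following.

**Proposition 3** (sharp hypotheses)**.**

*(i) If some row of $G$ is not a multiple of $\mathbf 1$, equality in (6) holds only at $K_s$. For $n\ge4$ this condition is also necessary.*

*(ii) If the rows of $G$ sum to one, as they do for the source's ridge, then $\operatorname{rank}G\ge n-1$ gives strict concavity along $W$. For $n\ge4$, rank $n-2$ does not suffice in general.*

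**The count of two invariants is elementary too.** The source's second-order formula for the rent rests on the next statement, which it derives from the decomposition of $W$ into irreducible representations. Appendix A.2 derives it from the fact that two pairs of labels share zero, one or two members.

**Theorem 4** (Theorem 7 of the source)**.** *For $n\ge4$, the forms $u_1=\sum_i\Theta_{ii}^2$ and $u_2=\operatorname{tr}\Theta^2$ are a basis of the quadratic forms on $W$ that are invariant under relabelling.*

## 5 CONCLUSION

A random geometry scores below its mean by an expected divergence. Taken on two points, this statement is concavity. Taken on the relabellings of a geometry, whose mean is the simplex, it is the ceiling. The divergence vanishes only when the forecasts agree, so the strict forms of both statements come from the same lemma.

## REFERENCES

Anonymous. One-hot is already a geometry: What a label space buys, in bits. Under review at ICLR 2027, 2026.

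George Barnes, Sanjaye Ramgoolam, and Michael Stephanou. Permutation invariant Gaussian matrix models for financial correlation matrices. arXiv:2306.04569, 2023.

Tom Heskes. Selecting weighting factors in logarithmic opinion pools. In *Advances in Neural Information Processing Systems 10*, 1997.

Tom Heskes. Bias/variance decompositions for likelihood-based estimators. *Neural Computation*, 10:1425–1433, 1998.

Anders Krogh and Jesper Vedelsby. Neural network ensembles, cross validation, and active learning. In *Advances in Neural Information Processing Systems 7*, 1994.

Jianfeng Lu and Stefan Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.

Nathan Mantel. The detection of disease clustering and a generalized regression approach. *Cancer Research*, 27(2):209–220, 1967.

Bastien Massion, Roy Makhlouf, and Estelle Massart. The role of class encoding in neural collapse. arXiv:2606.00344, 2026.

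Parikshit Shah and Venkat Chandrasekaran. Group symmetry and covariance regularization. *Electronic Journal of Statistics*, 6:1600–1640, 2012.

Danny Wood, Tingting Mu, Andrew M. Webb, Henry W. J. Reeve, Mikel Luján, and Gavin Brown. A unified theory of diversity in ensemble learning. *Journal of Machine Learning Research*, 24, 2023.

## A PROOFS OF THE TWO BY-PRODUCTS

Both proofs use one example. For $n\ge4$ put $a=e_1-e_2$, $b=e_3-e_4$ and $\Theta_0=ab^\top+ba^\top$. This is a non-zero member of $W$ with zero diagonal.

### A.1 ONE NON-CONSTANT SCORE VECTOR SINGLES OUT THE SIMPLEX

*Proof of Proposition 3.* *(i)* Let $g$ be a non-constant row, suppose equality in (6), and put $\Theta=K-K_s$. Then (5) holds for every relabelling of $\Theta$, which says that $\Theta P_\pi^\top g=\frac12\operatorname{diag}\Theta$ for every $\pi$. Given $i\ne j$, take a rearrangement of $g$ with different entries at $i$ and $j$, and a second one with those two entries swapped. Subtracting their equations gives $\Theta(e_i-e_j)=0$. The columns of $\Theta$ are therefore equal. They sum to zero, so $\Theta=0$.

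Conversely, let $n\ge4$ and let every row be constant. Then $v_{t\ell}^\top\Theta v_{t\ell}=\Theta_{\ell\ell}$ for all $\Theta\in W$, so every relabelling of $K_s+\varepsilon\Theta_0$ gives the same forecasts as $K_s$. For small $\varepsilon>0$ this matrix lies in $\mathcal K$, because $K_s$ is positive definite on $\mathbf 1^\perp$. It attains (6) and differs from $K_s$.

*(ii)* A zero gap in step (a) of Theorem 2 gives a non-zero $\Theta\in W$ satisfying (5). This $\Theta$ annihilates $\mathbf 1$ and all differences $g_t-g_{t'}$. As the rows sum to one, those differences span a subspace of $\mathbf 1^\perp$ of dimension $\operatorname{rank}G-1\ge n-2$. So $\Theta$ has rank at most one, and its zero trace gives $\Theta=0$ as in Lemma 1, a contradiction.

For the last claim, choose rows that sum to one and span $\{a,b\}^\perp$, which is possible because that space contains $\mathbf 1$. Then $\operatorname{rank}G=n-2$ and every $v_{t\ell}^\top\Theta_0v_{t\ell}$ is zero, so $\mathrm{IG}$ is constant along $\Theta_0$. □

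### A.2 ELIMINATING THE DIAGONAL LEAVES THREE SUMS AND ONE RELATION

*Proof of Theorem 4.* Write $x_e=\Theta_{ij}$ for each pair $e=\{i,j\}$ of distinct labels. On $W$ we have $\Theta_{ii}=-\sum_{e\ni i}x_e$, so any quadratic form on $W$ can be written as $\sum_{e,f}c_{ef}x_ex_f$.

If the form is invariant, averaging this expression over relabellings leaves its values unchanged and makes $c_{ef}$ depend only on $|e\cap f|$. The form is therefore a combination of the three sums $Q_k=\sum_{|e\cap f|=k}x_ex_f$, $k=0,1,2$, taken over ordered pairs $(e,f)$. On $W$,

$$
2Q_2=u_2-u_1,\qquad
2Q_2+Q_1=\sum_i\Big(\sum_{e\ni i}x_e\Big)^2=u_1,\qquad
Q_2+Q_1+Q_0=\Big(\sum_e x_e\Big)^2=0.
$$

So the invariant forms $u_1$ and $u_2$ span all three. They are independent, because $u_1=0<u_2$ at $\Theta_0$ while $u_1>0$ at $aa^\top-bb^\top\in W$. □

## B RELATED WORK: WHERE EACH STEP COMES FROM

**The source is the closest work, and two of its steps are kept.** We know of no other proof of its theorem. Equation (2) is its entry-by-entry average, shortened and done once for every exchangeable law. The source credits the general group average to Shah & Chandrasekaran (2012). Equation (5) appears in its Lemma 5, which then uses the differences of score vectors that we reuse in Proposition 3(ii). What differs here is the route through (3) and the rank-one finish.

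**Ensemble learning supplies the identity.** Krogh & Vedelsby (1994) show that, under squared loss, an ensemble beats its average member by a term that does not involve the label. Heskes (1997; 1998) gives the version for the log loss and the normalised geometric mean of forecasts, and Wood et al. (2023, §4.1) give a general form. Equation (3) is Heskes's identity, since $p_t^A$ is the normalised geometric mean of the forecasts $p_t^X$. Our observation is that the one-hot forecast is this pool over the relabellings of any geometry in $\mathcal K$, and that the whole theorem follows from reading it so.

**Neural collapse reaches the simplex in a different problem.** Lu & Steinerberger (2020) use Jensen's inequality to show that the simplex minimises cross-entropy over free unit features. Massion et al. (2026) study class encodings with free features under squared loss. Both optimise the features, whereas Theorem 2 holds arbitrary scores fixed and averages over assignments.

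**The three sums of Appendix A.2 are known.** Sorting pairs of pairs by their overlap underlies the permutation variance of Mantel (1967). Barnes et al. (2023) list the three quadratic invariants of symmetric matrices with zero diagonal. The source also sketches a count, starting from the fifteen partitions of four indices. Eliminating the diagonal first reduces that count to the known three.
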